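# Quadrotors With Rotor Inertia Are Not Flat: A Sharp Rotor Count for Generic Upward-Thrust Multirotors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Planning and tracking methods for multirotor aircraft rest on differential flatness, a property established for models that neglect the torque needed to accelerate the rotors. This paper examines flatness when the angular momentum of the rotors is modeled in full. Thrust and drag torque are quadratic in rotor speed, and the aerodynamic terms obey conditions that admit the usual drag and friction laws. It is proved that a quadrotor with positive rotor inertia has no flat output of any order on any open set. It cannot be linearized by dynamic feedback, even after a change of time scale. The same holds for the standard fully actuated tilted hexarotor, and for a quadrotor with massless rotors whose rotor drag is proportional to rotor speed. An exact classification is then obtained for vehicles with thrust axes in an open half-space, generic hub positions and torque coefficients, no rotor drag, and an attitude-independent drag force. Such a vehicle is flat on an open dense set if and only if it has five parallel rotor axes, seven axes parallel to one plane, or at least nine rotors. Finally, in the same aerodynamic model, the symmetric quadrotor is shown to have defect exactly one, and its missing state contracts under an explicit bound on the body rates.

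## I. INTRODUCTION

MULTIROTOR aircraft owe much of their agility to a structural property of their equations of motion. In the standard quadrotor model, position and heading determine every state and input by differentiation alone. The model is therefore differentially flat [1], [2] and linearizable by dynamic feedback [3]. Tilting the rotors of a hexarotor gives a fully actuated model in which the entire pose is a flat output [4]. These facts underlie minimum-snap planning and many tracking controllers.

Several works add rotor physics to this picture. The authors in [5] prove that flatness survives linear rotor drag. They take the drag coefficient to be independent of thrust and leave its actual dependence, which is through the rotor speeds [6], to future work. The controllers in [7], [8] account for the reaction torque of accelerating rotors, and [8] combines this with flatness-based references for the body rates. The adaptive modified RISE design in [9] is the starting point of the present paper. It includes rotor gyroscopic torque and motor lag, and it invokes flatness to generate the attitude references.

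The gyroscopic torque is one of two terms in the derivative of the rotor angular momentum. The other is the reaction torque, which [9] omits. With both terms present, position and heading no longer determine the rotor speeds. This does not settle flatness, because some other output might work. Indeed, the linearization at hover remains controllable and hence flat. Excluding all outputs is difficult in general, since their differential order is not known in advance [10].

The main classical obstruction is the ruled manifold criterion of Sluis [11] and Rouchon [12], which develops an argument of Hilbert [13]. It states that the velocity set of a flat system contains line segments. The criterion can fail when time may be rescaled, as it is in orbital flatness [14].

This paper extends the criterion to that setting for mechanical systems and applies it to multirotors. The contributions are the following.

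1) A rank condition is shown to exclude flatness, orbital flatness and dynamic feedback linearization, under two aerodynamic assumptions (Theorem 1). It covers the quadrotor and the standard fully actuated hexarotor for every positive rotor inertia. It also covers the quadrotor with massless rotors and speed-dependent rotor drag.
2) For a basic aerodynamic model with thrust axes in an open half-space, the number of rotors needed for flatness on an open dense set is determined (Theorems 2 and 3). It is five for parallel axes with a mixer of rank four. For generically placed rotors it is five, seven or nine, according to the arrangement of the axes.
3) In the basic model, the symmetric quadrotor is shown to need exactly one integration. An explicit contraction rate is given for the integrated state (Theorem 4).

Lemma 1 follows Hilbert's method and reduces to [11], [12] when time is not rescaled. Its time-scaled form and the multirotor results appear to be new. They do not contradict [2]–[5], which treat simpler models.

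Section II presents the model, and Section III states the problem and the assumptions. Section IV contains the theorems and proofs. Section V applies them to common vehicles, and Section VI concludes.

## II. MATHEMATICAL MODEL

### A. MULTIROTOR DYNAMICS

Consider a rigid airframe with $N$ axisymmetric rotors. In the body frame, rotor $i$ has hub position $r_i$, unit thrust axis $n_i$, spin direction $\sigma_i=\pm1$, axial inertia $I_{ri}\ge0$ and speed $\omega_i>0$. The angular momentum of the rotors relative to the airframe is

$$h=H\omega,\qquad H_i=\sigma_iI_{ri}n_i, \tag{1}$$

where a subscript on a matrix selects columns. The Newton–Euler equations are

$$\dot P=V,\qquad m\dot V=F_e(t,P,V)+RF,\qquad \dot R=R\Omega^\times, \tag{2a}$$

$$I\dot\Omega=-\Omega\times I\Omega-\Omega\times h-\dot h+\tau. \tag{2b}$$

Here $P,V$ are the inertial position and velocity, $R\in SO(3)$ is the attitude, $\Omega$ is the body rate, and $I=I^T>0$ is the inertia with the rotors locked. The smooth force $F_e$ collects gravity, attitude-independent drag and known disturbances. The terms $-\Omega\times h$ and $-\dot h$ are the gyroscopic and reaction torques.

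The body wrench is

$$w=\begin{bmatrix}F\\ \tau\end{bmatrix}=W\omega^2+A\omega+a,\qquad
W_i=\begin{bmatrix}K_{Ti}n_i\\ K_{Ti}\,r_i\times n_i-\sigma_iK_{Di}n_i\end{bmatrix}, \tag{3}$$

where $\omega^2$ is taken componentwise and $K_{Ti},K_{Di}>0$. The matrix $A\in\mathbb R^{6\times N}$ describes effects proportional to rotor speed, such as rotor drag. The vector $a\in\mathbb R^6$ describes the remaining aerodynamics.

### B. ACTUATOR DYNAMICS

As in [9], each motor follows its command $\omega_{ci}$ through a first-order lag,

$$\dot\omega_i=k_i(\omega_{ci}-\omega_i),\qquad k_i>0. \tag{4}$$

The negative results below do not use (4). They hold for any motor model that has $\omega$ among its states.

### C. MOMENTUM FORM

Let $L=I\Omega+H\omega$ and $x=(P,V,R,L)$. Then (2b) is equivalent to

$$\dot L=L\times\Omega+\tau,\qquad \Omega=I^{-1}(L-H\omega). \tag{5}$$

Equations (2a), (3) and (5) contain no derivative of $\omega$ and are abbreviated as

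$$\dot x=f(t,x,\omega). \tag{6}$$

The image of $\omega\mapsto f(t,x,\omega)$ is the *velocity set* at $(t,x)$.

## III. CONTROL MODEL

### A. PARAMETRIZATION WITHOUT INTEGRATION

The objective is to decide whether the motions of (6) can be generated from free functions by differentiation.

The vehicle is *flat* on a set if it has a flat output near each point of that set. A flat output consists of $N$ functions of time, the state, the input and its derivatives. These functions must obey no differential relation, and finitely many of their derivatives must determine the state and input. The *defect* is the least order of the differential equation that remains to be integrated, over all choices of $N$ outputs [1].

The negative results exclude a weaker property than flatness.

*Definition 1:* Let $y$ be a vector of free functions of a parameter $s$. Let $\mathcal U$ be an open set in the coordinates $(s,y,y',\dots,y^{(k)})$, and let $D$ be the total derivative in $s$. A *Monge parametrization* of (6) is a smooth map $(t,x,\omega)=(\theta,\varphi,\chi)$ on $\mathcal U$ whose image has nonempty interior, with $\theta,\varphi$ independent of $y^{(k)}$, such that

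$$D\varphi=\gamma\, f(\theta,\varphi,\chi),\qquad \gamma=D\theta\ne0. \tag{7}$$

For time-invariant $f$, a second form is also admitted. There $\theta$ is omitted, $\gamma$ is any smooth nowhere-zero function, and time is recovered from $dt=\gamma\,ds$. The order $k$ and the number of free functions are arbitrary.

Flatness gives such a parametrization with $\theta=s$. So does dynamic feedback linearization, because the closed-loop state is then a diffeomorphic image of finitely many derivatives of the Brunovský outputs. Orbital flatness gives one with a general time scale.

### B. AERODYNAMIC ASSUMPTIONS

*Assumption 1:* The matrix $A(t,P,V,R,\Omega)$ is smooth, and polynomial in $\Omega$. The vector $a(t,x,\Omega)$ is smooth on an open set, to which all statements refer. At each point of that set and for each $b\in\mathbb R^3$, the function $\lambda\mapsto a(t,x,\Omega+\lambda b)$ agrees near $\lambda=0$ with a function that is real analytic on all of $\mathbb R$.

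This admits polynomial friction, the law $K_j|\Omega_j|\Omega_j$ off the coordinate planes, and the law $\|\Omega\|K\Omega$ off the origin. The dependence on $(t,x)$ is only required to be smooth.

*Assumption 2:* There is $\ell\in\mathbb R^6$ such that $\ell^Ta$ is affine in $\Omega$ and, for each $(t,x)$, the polynomial

$$\pi(\omega)=\ell^Tw\big|_{\Omega=I^{-1}(L-H\omega)} \tag{8}$$

tends to $+\infty$ as $\|\omega\|\to\infty$ in $\mathbb R^N$.

A vehicle has *upward thrust* if some body direction $e$ satisfies $e^Tn_i>0$ for all $i$. If, in addition, the force components of $A$ and $a$ along $e$ do not depend on $\Omega$, then Assumption 2 holds with $\ell=(e,0)$.

The positive results use the following basic model, whose aerodynamic terms are of the type used in [9].

*Assumption 3:* All $I_{ri}$ are positive, $A=0$, and $a=(0,\tau_a)$ with $\tau_a$ a smooth function of $(t,P,V,R,\Omega)$.

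## IV. FLATNESS ANALYSIS

For a set $S$ of rotors, define

$$d(S)=\dim\operatorname{span}\{n_i:i\in S\},\qquad G_S=\begin{bmatrix}W_S&A_S\\0&H_S\end{bmatrix}\in\mathbb R^{9\times2|S|}. \tag{9}$$

Three conditions appear in the theorems.

*Condition 1 (Rank):* On a dense set of $(t,P,V,R,\Omega)$,

$$\operatorname{rank}G_S>|S|\quad\text{for every nonempty }S. \tag{10}$$

*Condition 2 (Splitting):* There are a nonzero subspace $E\subset\mathbb R^3$ and disjoint sets $S_1,S_2$ such that the columns of $W_{S_1}$ form a basis of $E\times\mathbb R^3$ and the axes $n_i$, $i\in S_2$, form a basis of $E$.

*Condition 3 (General Placement):* For every $S$,

$$\operatorname{rank}W_S=\min\{|S|,\,d(S)+3\}. \tag{11}$$

Condition 3 is generic for any given axes, spin directions and thrust coefficients. The right side of (11) is the largest rank obtainable by appending three rows to the force rows. Also, the torque part of $W_i$ is a surjective linear function of $(r_i,K_{Di})$. Hence (11) fails only on a proper algebraic set of hub positions and torque coefficients.

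### A. OBSTRUCTION TO FLATNESS

Time scaling can defeat the ruled manifold criterion. For example, the velocity set of $\dot x_1=u$, $\dot x_2=u^2$ is a parabola. Yet this system has the classical parametrization

$$t=y'',\qquad x_1=sy''-y',\qquad x_2=s^2y''-2sy'+2y,\qquad u=s.$$

The first lemma shows that a single kinematic equation prevents this.

*Lemma 1:* Let $\dot x=f(t,x,\omega)$ be any smooth system in which one component $f^1$ does not depend on $\omega$. Suppose it has a Monge parametrization of the first form. Then there is a nonempty open set of points $(t,x,\omega_0)$, each of which admits a smooth curve $\omega(\lambda)$ through $\omega_0$ with

$$f(t,x,\omega(\lambda))=f(t,x,\omega_0)+\lambda b,\qquad b\ne0. \tag{12}$$

*Proof:* By Sard's theorem, $\mathcal U$ can be shrunk so that $(\theta,\varphi,\chi)$ is a submersion. Work in local coordinates, and write $f$ for $f(\theta,\varphi,\chi)$.

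For an index $\alpha=(j,i)$, let $\partial_\alpha=\partial/\partial y_j^{(i)}$ and $\alpha^-=(j,i-1)$. Any symbol with $i=-1$ is zero, so that $[\partial_\alpha,D]=\partial_{\alpha^-}$. Define

$$\mu_\alpha=\frac{\partial_\alpha\theta}{\gamma},\qquad Z_\alpha=\partial_\alpha-\mu_\alpha D,\qquad B_\alpha=Z_\alpha\varphi=\partial_\alpha\varphi-f\,\partial_\alpha\theta. \tag{13}$$

Then $Z_\alpha\theta=0$, and $B_{(j,i)}=0$ for $i\ge k$.

The one-form $d\varphi^1-f^1d\theta$ is nowhere zero, because $(\theta,\varphi)$ is a submersion. It vanishes on $D$ and takes the value $B_\alpha^1$ on $\partial_\alpha$. Therefore

$$\text{the functions }B^1_\alpha\text{ have no common zero.} \tag{14}$$

The following commutation relations hold:

$$[Z_\alpha,Z_\beta]=\mu_\alpha Z_{\beta^-}-\mu_\beta Z_{\alpha^-},\qquad [Z_\alpha,\gamma^{-1}D]=\gamma^{-1}Z_{\alpha^-}. \tag{15}$$

Direct expansion gives each relation up to a multiple of $D$. That multiple is zero because both sides annihilate $\theta$.

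By (14), there is an index $\alpha$ with $B_\alpha\equiv0$ and $B:=B_{\alpha^-}\not\equiv0$. Shrink $\mathcal U$ so that $B$ never vanishes. Applying (15) to $\varphi$ gives

$$Z_\alpha B_\beta=\mu_\alpha B_{\beta^-}-\mu_\beta B,\qquad Z_\alpha f=B/\gamma. \tag{16}$$

Since $Z_\alpha$ annihilates $\theta$ and $\varphi$, it annihilates $f^1$. Hence $B^1=0$, and

$$Z_\alpha B^1_\beta=\mu_\alpha B^1_{\beta^-}\quad\text{for every }\beta.$$

On an open set where $\mu_\alpha\ne0$, descending induction from order $k$ would make every $B^1_\beta$ vanish. This contradicts (14). Thus $\mu_\alpha\equiv0$ and $Z_\alpha=\partial_\alpha$.

Taking $\beta=\alpha^-$ in (16) now gives $\partial_\alpha B=-\mu_{\alpha^-}B$. Along each coordinate line of $\partial_\alpha$, the point $(t,x)$ is fixed and $B$ keeps its direction. Moreover, $\partial_\alpha f=B/\gamma\ne0$. So $f$ traces a straight segment, and reparametrization gives (12). The image of $\mathcal U$ is the required open set. ∎

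The second lemma shows that the rotor speeds can be recovered from their mechanical effect without extracting square roots.

*Lemma 2:* Let Assumption 1 hold. Fix $(t,P,V,R)$ such that (10) holds for some $\Omega$, and set

$$\Phi(\Omega,\omega)=\big(\Omega,\ H\omega,\ W\omega^2+A(\Omega)\omega\big). \tag{17}$$

There are a real polynomial $Q$ and a real polynomial map $C$ such that $Q\circ\Phi\not\equiv0$ and

$$Q(\Phi(\Omega,\omega))\,\omega=C(\Phi(\Omega,\omega)). \tag{18}$$

*Proof:* Regard $\Phi$ as a polynomial map on $\mathbb C^{3+N}$. The values of $\Omega$ at which (10) fails form a proper algebraic set. Fix any other $\Omega$.

Suppose that $\Phi(\Omega,\omega)=\Phi(\Omega,\tilde\omega)$, and that $\omega-\tilde\omega$ has nonempty support $S$. Then

$$\big((\omega^2-\tilde\omega^2)_S,\ (\omega-\tilde\omega)_S\big)\in\ker G_S,\qquad \dim\ker G_S\le|S|-1.$$

This vector determines $\omega_S$ and $\tilde\omega_S$ rationally, since the quotient of its two $i$th entries is $\omega_i+\tilde\omega_i$. The other $N-|S|$ coordinates of $\omega$ and $\tilde\omega$ coincide. Such pairs therefore form a constructible set of dimension at most $N-1$.

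Letting $\Omega$ and $S$ vary shows that every point outside a proper algebraic subset of $\mathbb C^{3+N}$ is alone in its fiber. In characteristic zero, the size of a general finite fiber equals the degree of the function field extension [15, Prop. 7.16]. Hence $\Phi$ is birational onto the closure of its image, which gives (18) with complex coefficients.

Since $\Phi$ is real, the real and imaginary parts of $(Q,C)$ each satisfy (18). At least one of them has $Q\circ\Phi\not\equiv0$. ∎

*Lemma 3:* In the setting of Lemma 2, let Assumption 2 also hold. If $Q(\Phi(\Omega_0,\omega_0))\ne0$ and $L=I\Omega_0+H\omega_0$, then no curve through $\omega_0$ satisfies (12).

*Proof:* Suppose such a curve exists. The $R$-component of (12) shows that $\Omega(\lambda)$ is affine in $\lambda$. Hence so are $H\omega(\lambda)=L-I\Omega(\lambda)$ and $L\times\Omega(\lambda)$. The $V$- and $L$-components then show that the wrench is affine, say $w_0+\lambda w_1$. Thus, near $\lambda=0$,

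$$\Phi(\Omega(\lambda),\omega(\lambda))=c(\lambda):=\big(\Omega(\lambda),\ L-I\Omega(\lambda),\ w_0+\lambda w_1-\hat a(\lambda)\big), \tag{19}$$

$$\pi(\omega(\lambda))=\ell^Tw_0+\lambda\,\ell^Tw_1. \tag{20}$$

Here $\hat a$ is the analytic extension of $a(t,x,\Omega(\lambda))$ to $\mathbb R$ given by Assumption 1.

By (18), $\omega(\lambda)=C(c(\lambda))/Q(c(\lambda))$ near zero. This formula extends $\omega$ to an $\mathbb R^N$-valued function on $\mathbb R$ minus a discrete set. After clearing denominators, (19) and (20) are identities between analytic functions on $\mathbb R$. They therefore hold wherever the extension is defined.

The polynomial $\pi$ is bounded below, so (20) forces $\ell^Tw_1=0$. Then $\pi(\omega(\lambda))$ is constant, and $\omega(\lambda)$ is bounded by Assumption 2. The affine function $H\omega(\lambda)$ is bounded and hence constant. It follows that $\Omega$ and $\hat a$ are constant.

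The last component of (19) is now bounded, so $w_1=0$. Thus $b=0$, a contradiction. ∎

*Theorem 1:* Under Assumptions 1 and 2 and Condition 1, the model (6) has no Monge parametrization. In particular, there is no open set on which the vehicle is flat, orbitally flat or linearizable by dynamic feedback.

*Proof 1:* Suppose a parametrization of the first form exists. Lemma 1 applies because $\dot P_1=V_1$, so (12) holds on a nonempty open set.

For the second form, shrink $\mathcal U$ so that $(\varphi,\chi)$ is a submersion and $V_1\ne0$. Take $P_1$ as the independent variable. The other states then obey a system whose right side consists of the corresponding components of $f/V_1$. This system has a parametrization of the first form, and its component $dP_2/dP_1=V_2/V_1$ is independent of $\omega$. Lemma 1 gives segments for $f/V_1$, and hence for $f$. So (12) again holds on a nonempty open set.

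Use $(t,P,V,R,\Omega,\omega)$ as coordinates on this open set. By Condition 1, it contains a point at which (10) holds. Keep $(t,P,V,R)$ fixed and perturb $(\Omega,\omega)$ until the nonzero polynomial $Q\circ\Phi$ does not vanish. Lemma 3 gives a contradiction. ∎

*Corollary 1:* Let Assumptions 1 and 2 hold, and let the columns of $W$ be linearly independent. Suppose that each rotor has $I_{ri}>0$, or has $A_i\notin\operatorname{range}W$ on a dense set. Then the conclusion of Theorem 1 holds.

*Proof:* The first $|S|$ columns of $G_S$ are independent. On an open dense set, no column $(A_i,H_i)$ lies in their span. Hence (10) holds. ∎

*Remark 1:* Locally, the obstruction does not depend on the exact square law. At a point as in Lemma 3, (18) shows that $f$ is an immersion in $\omega$, so the velocity set is locally a graph over its tangent space. The proof of Lemma 3 uses only Taylor series at $\lambda=0$. Hence no line has contact of infinite order with this graph. By compactness of the sphere of directions, no line has contact of some finite order $\kappa$, and this property is open in the $C^\kappa$ topology. By Lemma 1, a sufficiently $C^\kappa$-close model that retains $\dot P=V$ has no Monge parametrization with values near that point.

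### B. THE ROTOR COUNT

Flatness returns when some group of rotors can vary its momentum independently of its wrench. The speeds of the other rotors are then taken as outputs, a familiar device for redundant inputs (see, e.g., [16]).

*Theorem 2:* Under Assumption 3 and Condition 2, the vehicle (1)–(4) is flat on an open dense set. With $S=S_1\cup S_2$ and $d=\dim E$, a flat output is

$$y=\big(P,\ \psi(R),\ H_S\omega_S,\ \omega_{S^c}\big), \tag{21}$$

where $\psi$ consists of $d$ suitable local coordinates on $SO(3)$.

*Proof 2:* The output has $3+d+d+(N-2d-3)=N$ components. Consider the map

$$\omega_S\mapsto(W_S\omega_S^2,\ H_S\omega_S)\in(E\times\mathbb R^3)\times E \tag{22}$$

between spaces of dimension $2d+3$. In a fixed basis of $E$, Laplace expansion gives its Jacobian determinant as

$$2^{d+3}\sum_{S'\subset S,\ |S'|=d+3}\pm\det W_{S'}\,\det H_{S\setminus S'}\prod_{i\in S'}\omega_i. \tag{23}$$

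The monomials are distinct, and the one with $S'=S_1$ has a nonzero coefficient.

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $E$ and $E^\perp$. The vector $\Pi F$ is also a nonzero polynomial in $\omega$. Work near a point of the open dense set where neither (23) nor $\Pi F$ vanishes.

The output determines the vector $F_I=m\ddot P-F_e$ and the force $F_0$ of the rotors outside $S$. The attitude must satisfy

$$\Pi^\perp(R^TF_I-F_0)=0. \tag{24}$$

The derivative of the left side along $R\xi^\times$ is $\Pi^\perp(F\times\xi)$. As a map of $\xi$, it is onto $E^\perp$. Otherwise some nonzero vector of $E^\perp$ would be parallel to $F$, contrary to $\Pi F\ne0$.

Choose $\psi$ to complete these $3-d$ functions of $R$ to a chart. The implicit function theorem then expresses $R$ through $t$, $y$, $\dot P$ and $\ddot P$.

Differentiation gives $\Omega$, and $y$ gives $h$. Equation (2b) then gives $\tau$, and (3) gives the required value of $W_S\omega_S^2$. This value lies in $E\times\mathbb R^3$ by (24). Inverting (22) gives $\omega_S$, and (4) gives $\omega_c$.

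Conversely, these formulas turn every nearby curve $y$ into a solution whose output is $y$. Hence $y$ obeys no differential relation. ∎

*Theorem 3:* Let Assumptions 1 and 3 hold for a vehicle with upward thrust.

1) Suppose all axes are parallel and $\operatorname{rank}W=4$. The vehicle is flat on an open dense set if $N\ge5$. It has no Monge parametrization if $N=4$.
2) Suppose the axes are arbitrary and Condition 3 holds. The vehicle is flat on an open dense set if it has five parallel axes, seven axes parallel to one plane, or at least nine rotors. In every other case it has no Monge parametrization.

*Proof 3:* Upward thrust and Assumption 3 imply Assumption 2.

For part 1, the case $N=4$ is Corollary 1. If $N\ge5$, let $S_1$ index four independent columns of $W$, and let $S_2$ be any fifth rotor. Theorem 2 applies.

For part 2, call a set $S$ *full* if $|S|\ge2d(S)+3$. The three alternatives say exactly that a full set exists. If none exists, then $A=0$ and (11) give, for every nonempty $S$,

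$$\operatorname{rank}G_S=\operatorname{rank}W_S+d(S)=\min\{|S|+d(S),\ 2d(S)+3\}>|S|.$$

Theorem 1 then applies.

Otherwise choose a full set $S$ with $d=d(S)$ minimal. Discard rotors until $|S|=2d+3$. By minimality, this does not change the span $E$ of its axes. Choose $S_2\subset S$ whose axes form a basis of $E$, and put $S_1=S\setminus S_2$. If $d(S_1)=d$, then (11) gives Condition 2.

Suppose instead that $d(S_1)<d$. By minimality $S_1$ is not full, so

$$d+3\le2d(S_1)+2\le2d.$$

Hence $d=3$, and the six axes of $S_1$ span a plane. By minimality again, no axis of $S_2$ lies in this plane, and no five axes are parallel.

By the Steinitz exchange lemma, a rotor of $S_1$ can be swapped with one of $S_2$ so that the axes of $S_2$ remain a basis. The five rotors left in $S_1$ still span the plane, and the new axis lies outside it. Thus $d(S_1)=3$, and Condition 2 holds. Theorem 2 completes the proof. ∎

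### C. EXACT QUADROTOR TRACKING WITH ONE INTEGRATION

Consider the symmetric quadrotor of [9] with the reaction torque restored. The rotors are identical, $n_i=e_3$, $\sigma_i=(-1)^i$, and the arm length is $l$. The rotor torque is

$$\Big(lK_T(\omega_4^2-\omega_2^2),\ \ lK_T(\omega_3^2-\omega_1^2),\ \ -K_D\textstyle\sum_i\sigma_i\omega_i^2\Big).$$

Let a smooth motion $(P,V,R,\Omega)$ be planned with massless rotors, using thrust $T(t)$ and torque $\nu(t)$. That is, it satisfies (2a) with $F=Te_3$, together with $I\dot\Omega=-\Omega\times I\Omega+\nu+\tau_a$. Write $h=\eta e_3$ and $u=T/(4K_T)$, and consider

$$\omega_{4}^2,\ \omega_2^2=u+z\pm\frac{\nu_1+\eta\Omega_2}{2lK_T},\qquad
\omega_{3}^2,\ \omega_1^2=u-z\pm\frac{\nu_2-\eta\Omega_1}{2lK_T}, \tag{25}$$

$$\eta=I_r\sum_i\sigma_i\omega_i. \tag{26}$$

The upper signs refer to $\omega_4$ and $\omega_3$. For fixed $(t,\eta)$, the four squares are positive on an interval of $z$. On that interval the right side of (26) has positive derivative in $z$. Hence (25) and (26) define a unique smooth function $z(t,\eta)$ on the open set where they are solvable.

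*Theorem 4:* Let Assumptions 1 and 3 hold for the symmetric quadrotor.

1) The positive rotor speed histories that realize the planned motion exactly correspond one-to-one to the solutions of

$$\dot\eta=-4K_Dz(t,\eta)-\nu_3(t). \tag{27}$$

The defect of the quadrotor is exactly one.

2) Suppose two such histories stay in $[\omega_-,\omega_+]$, with $\omega_->0$, and that for all $t\ge0$

$$\frac{I_r(|\Omega_1|+|\Omega_2|)}{4lK_T}\Big(\frac1{\omega_-}-\frac1{\omega_+}\Big)\le\delta<1. \tag{28}$$

Then their momenta satisfy

$$|\eta(t)-\tilde\eta(t)|\le|\eta(0)-\tilde\eta(0)|\,e^{-2K_D\omega_-(1-\delta)t/I_r}. \tag{29}$$

3) If $(T,\nu,\Omega_1,\Omega_2)$ stays in a sufficiently small neighborhood of $(mg,0,0,0)$ and $|\eta(0)|$ is sufficiently small, then the solution of (27) exists for all $t\ge0$.

*Proof 4:* By (2), the motion is realized exactly when the thrust is $T$ and the rotor torque is $\nu+\eta\,\Omega\times e_3+\dot\eta e_3$. Set $z=\frac14\sum_i\sigma_i\omega_i^2$. The thrust, roll and pitch equations are then (25), and the yaw equation is (27).

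Away from the usual heading singularity, position and heading determine $(R,\Omega,T,\nu)$ by differentiation. So the defect is at most one. It is not zero, by Corollary 1. This proves part 1.

For part 2, let $\Delta$ denote the difference between the two histories, and set $c_i=1/(\omega_i+\tilde\omega_i)$. Then $\Delta\omega_i=c_i\Delta(\omega_i^2)$. Substituting (25) into (26) gives

$$(1-\Gamma)\Delta\eta=I_r\Big(\sum_ic_i\Big)\Delta z,\qquad
\Gamma=\frac{I_r[\Omega_2(c_4-c_2)+\Omega_1(c_3-c_1)]}{2lK_T}.$$

By (27),

$$\frac{d}{dt}\Delta\eta=-\frac{4K_D(1-\Gamma)}{I_r\sum_ic_i}\,\Delta\eta. \tag{30}$$

Each $c_i$ lies in $[1/(2\omega_+),\,1/(2\omega_-)]$. Hence $|\Gamma|\le\delta$ and $\sum_ic_i\le2/\omega_-$, which gives (29).

For part 3, the hover data reduce (26) to $\eta=2I_r(\sqrt{u+z}-\sqrt{u-z})$. So $z$ is defined on some interval $|\eta|\le\bar\eta$ and has the sign of $\eta$. The vector field (27) points strictly inward at $\pm\bar\eta$. By the implicit function theorem and compactness, $z$ remains defined and the field remains inward for nearby data. The interval is therefore forward invariant. ∎

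## V. APPLICATION TO COMMON VEHICLES

Table 1 lists the consequences for vehicles with upward thrust under Assumptions 1 and 3. Each of these vehicles is flat when its rotors are massless.

**TABLE 1:** Flatness with positive rotor inertia.

| Vehicle | Result |
|---|---|
| Four parallel rotors, $\operatorname{rank}W=4$ | Nowhere flat |
| Five or more parallel rotors, $\operatorname{rank}W=4$ | Flat on an open dense set |
| Six tilted rotors, $W$ invertible | Nowhere flat |
| Seven or eight rotors, generic axes and placement | Nowhere flat |
| Nine or more rotors, generic axes and placement | Flat on an open dense set |

**Quadrotor.** At hover speed $\omega_0$, (30) gives the time constant $I_r/(2K_D\omega_0)$. For the illustrative SI values $I_r=3\times10^{-5}$, $K_D=3\times10^{-7}$ and $\omega_0=200$, it equals $0.25$ s. The usual flatness formulas for attitude and body rate remain correct, but the rotor speeds depend on the past of the maneuver over this time scale. Equation (27) is an exact nonlinear counterpart of the rotor-acceleration compensation in [7], [8].

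**Other quadrotor models.** The model in [8] keeps the reaction torque and drops the gyroscopic torque. This amounts to adding the polynomial torque $\Omega\times(L-I\Omega)$ to $a$, so Corollary 1 applies to it.

Next, take massless rotors, and give each a drag force proportional to $\omega_i$ and to the in-plane airspeed of its hub, as in [6]. Wherever that airspeed is nonzero, $A_i$ has a lateral force component and lies outside $\operatorname{range}W$. Corollary 1 applies again. Thus the flatness theorem of [5] does not extend to speed-dependent rotor drag, for any choice of output.

**Tilted hexarotor.** The states that must be integrated need not be stable. Take identical rotors with

$$r_i=l\big(\cos\tfrac{i\pi}{3},\ \sin\tfrac{i\pi}{3},\ 0\big),\quad \sigma_i=(-1)^i,\quad t_i=e_3\times r_i/l,\quad n_i=e_3\cos\alpha+\sigma_it_i\sin\alpha.$$

Assume $0<|\alpha|\le\pi/4$, $K_D<lK_T$ and $\tan\alpha\ne K_D/(lK_T)$. The torque part of $W_i$ is

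$$-(lK_T\cos\alpha+K_D\sin\alpha)\,t_i+\sigma_i(lK_T\sin\alpha-K_D\cos\alpha)\,e_3,$$

and $H_i=I_r(t_i\sin\alpha+\sigma_ie_3\cos\alpha)$. The sequences $1$, $\sigma_i$, $t_i$ and $\sigma_it_i$ comprise the six real Fourier modes, so $W$ is invertible.

Hold the pose fixed at hover, with no disturbance. Then $F$ is constant and $\dot h=\tau$. Linearizing about equal speeds $\omega_0$ leaves the modes $\sum_i\sigma_i\omega_i$ and $\sum_i\omega_it_i$. Their eigenvalues are

$$\zeta_1=\frac{2\omega_0}{I_r}(lK_T\tan\alpha-K_D),\qquad \zeta_2=\zeta_3=-\frac{2\omega_0}{I_r}(lK_T\cot\alpha+K_D). \tag{31}$$

One of these is positive unless $0<\tan\alpha<K_D/(lK_T)$. Outside that range, the pose of this hexarotor is a non-minimum-phase output.

## VI. CONCLUSION

Under the stated aerodynamic assumptions, any positive rotor inertia destroys the flatness of the quadrotor. No other output, dynamic feedback or time scaling restores it. In the basic model, a generically placed upward-thrust vehicle is flat on an open dense set exactly when it has five parallel axes, seven axes parallel to one plane, or at least nine rotors. For the symmetric quadrotor, one integration suffices to recover the exact rotor commands, and it is contracting under an explicit bound on the body rates.

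Two questions remain open. Omnidirectional vehicles with seven or eight rotors generally violate Assumption 2 and are not classified here. Also, for five or more identical parallel rotors, the output (21) is singular at equal speeds, where the differentials of rotor momentum and yaw torque are proportional. Whether another flat output is regular at such a hover is not decided here.
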